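\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcounter{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cE}{{\cal E}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Learning from Martingale Data\\ without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study learning from $n$ arbitrarily dependent examples, assuming only that the conditional risk of each hypothesis given the past is constant, or stays within $\eta$ of a constant. In this model uniform convergence and empirical risk minimization fail already for thresholds on the line. We prove that, nevertheless, every class with $d$ real parameters and a loss definable in an o-minimal structure can be learned with excess risk $O(\sqrt{d\ln n/n}+d^2/n+d\eta)$. This covers halfspaces and neural networks with unbounded weights, for which bounds based on sequential complexity are vacuous. For halfspaces and every $\eta>0$ we prove a lower bound that matches all three terms, up to the logarithm in the first.

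We also show that the VC dimension cannot replace the number of parameters: there is a class of VC dimension at most two that cannot be learned even when $\eta=0$. For classes of $N$ hypotheses and bounded VC dimension the worst-case number of examples needed is polynomial in $\ln\ln N$, whereas uniform convergence requires order $\ln N$.
\end{abstract}

\begin{IEEEkeywords}
Martingales, dependent data, PAC-Bayesian bounds, VC dimension, minimax rates.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{artingales} enter learning theory whenever the way an example is collected depends on the examples seen before it. What often survives such dependence is unbiasedness: given the past, the expected loss of a hypothesis $h$ on the next example is a fixed number $b(h)$. Adaptive importance-weighted sampling is designed to have this property. Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer \cite{SLC+12} showed that this property alone suffices for the PAC-Bayes-kl inequality, as a step toward carrying learning theory from independent data over to martingales. We ask the basic question about their model: which hypothesis classes can be learned in it?

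The known answers are discouraging. A PAC-Bayesian bound is useful only if the prior puts enough mass on good hypotheses, and for thresholds on the line no fixed prior always does (see \cite{LM20}). Uniform laws of large numbers for martingales hold exactly when the sequential complexity of the class is finite \cite{RST15}. For classifiers this means finite Littlestone dimension \cite{Lit88}, which excludes thresholds and every class containing them. The guarantees of Kuznetsov and Mohri for general time series \cite{KM15} rest on the same complexities, and Dawid and Tewari \cite{DT20} proved that learning under completely general processes is equivalent to online learning. Results for larger classes restrict the process, by mixing conditions \cite{Yu94}, by bounds on conditional densities \cite{HRS21,BDGR22}, or by a specific importance-weighted structure \cite{BCD+21}.

We show that for the usual parametric classes no such restriction is needed. Halfspaces, neural networks, and all other classes with a definable loss can be learned from martingale data at the classical rate $\sqrt{d\ln n/n}$, up to an additional term $d^2/n$. The result holds for an arbitrary stochastic process if we add $d$ times the average deviation of its conditional risks from $b$. Both additional terms are larger by a factor of $d$ than their counterparts for independent data, and we prove that both are necessary for halfspaces. The role of $d$ here is topological. We show that finite VC dimension does not imply learnability, so the fundamental theorem of statistical learning does not extend to martingales.

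The idea behind the upper bound is the following. Join a nearly optimal hypothesis to a bad one by a continuous path, and stop where the risk has risen by $g$. The next example must distinguish the two ends of this segment with conditional probability about $g$ or more, whatever happened before. When it does, the boundary of the set of hypotheses that fit the example meets the segment. The learner knows neither $b$ nor the path, but it does know this boundary, which has smaller dimension and still contains a nearly optimal hypothesis. After $d$ such steps a finite list remains. The uniform distribution on the list is a good prior for the rest of the sample. The argument looks at a single path at each step, which is why it does not need uniform convergence.

Several ingredients have precedents. Priors learned from part of an independent sample appear in \cite{APS06}, and finite covers built from an initial segment of the data appear in \cite{BLL+11}. Our candidates are definable functions of a few examples, as in the compression schemes of Johnson and Laskowski \cite{JL10}. For finite classes we replace paths by the spanning trees of Chazelle and Welzl \cite{CW89}. The lower bound for halfspaces uses patience sorting \cite{AD99}.

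\section{Main Results}

We describe the model, then treat parametric classes, and then classes of finite VC dimension. The proofs are in the appendices. The letters $c$ and $C$ denote positive universal constants.

\subsection{The Model}

Let $\cH$ be a hypothesis space, let $\cX$ be a standard Borel space of examples, and let $\ell:\cH\times\cX\to[0,1]$ be a measurable loss. Let $X_1,X_2,\dots$ be any sequence of random examples and write $X_1^t:=X_1,\dots,X_t$. The conditional risk at time $t$ is
\[
L_t(h):=\E\left[\ell(h,X_t)\,\middle|\,X_1^{t-1}\right],
\]
computed with a regular conditional distribution. For a fixed target distribution $\mu$ on $\cX$, unknown to the learner, let
\[
b(h):=\int \ell(h,x)\,d\mu(x),\qquad b^*:=\inf_{h\in\cH}b(h).
\]
The \emph{discrepancy} at time $t$ and its average are
\begin{equation}
\eta_t:=\sup_{h\in\cH}|L_t(h)-b(h)|,\qquad \bar\eta:=\frac1n\sum_{t=1}^n\E[\eta_t].
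\label{eq:disc}
\end{equation}
We speak of \emph{martingale data} if all $\eta_t$ vanish. In that case the random functions $\ell(\cdot,X_t)$ satisfy the assumption of \cite[Theorem 4]{SLC+12}.

In classification an example is a pair $x=(\phi,y)$ of an instance and a binary label, and $\ell$ is the zero-one loss. For a class of classifiers we define the minimax excess risk
\[
\cE(n,\eta):=\inf_{\hat y}\,\sup\,\big(\PP(\hat y\ne y_{n+1})-b^*\big).
\]
The infimum is over all randomized predictions $\hat y$ computed from $X_1^n$ and $\phi_{n+1}$, not necessarily by a member of $\cH$. The supremum is over all processes with $\eta_t\le\eta$ almost surely for $t\le n+1$, where $\mu$ is the law of $X_1$. We write $\cE_0(n,\eta)$ when the supremum is restricted to $b^*=0$. The class is \emph{learnable from martingale data} if $\cE(n,0)\to0$.

\subsection{Parametric Classes}

We call a loss \emph{definable} if $\cH$ and $\cX$ are subsets of Euclidean spaces and $\ell$ is definable in an o-minimal expansion of the real field \cite{vdD98}. By Wilkie's theorem \cite{Wil96}, this holds whenever $\ell(h,x)$ is computed by a fixed finite sequence of arithmetic operations, comparisons, exponentials, and logarithms. Examples are halfspaces, polynomial threshold functions, decision trees of a given size, and networks of a given architecture with ReLU, sigmoid, or softmax units. No margin, no Lipschitz condition, and no bound on the weights or inputs is assumed.

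\begin{theorem}[Learning Parametric Classes]
\label{thm:main}
Let $\ell$ be a definable loss with $\cH\subseteq\R^d$. There is an integer $s$, depending only on $\ell$, and for each $n\ge2$ there is a randomized learner that maps $X_1^n$ to $\hat h\in\cH$, such that for every process and every $\mu$:
\begin{equation}
\E[b(\hat h)]-b^*\le C\left(\sqrt{\frac{b^*K}{n}}+\frac{K+d^2}{n}+d\,\bar\eta\right),
\label{eq:main}
\end{equation}
where $K:=d\ln n+\ln s$. For the halfspaces $\phi\mapsto\sign\langle h,\phi\rangle$, $h\in\R^d$, one can take $s=2^{d+2}$.
\end{theorem}

The learner does not need to know $\bar\eta$ or $b^*$. It splits the first half of the sample into $2d$ blocks and computes $s$ candidates for each way of choosing one example per block. It returns the candidate with the smallest loss on the second half. Since $\E[\ell(\hat h,X_{n+1})]\le\E[b(\hat h)]+\E[\eta_{n+1}]$, the theorem also bounds the loss on the next example.

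The terms $d^2/n$ and $d\bar\eta$ arise from losing a little risk in each block. The next theorem shows that no method avoids them.

\begin{theorem}[Minimax Rates for Halfspaces]
\label{thm:half}
For halfspaces in $\R^d$ with $d\ge3$, for all $n\ge2$ and all $\eta\in(0,1]$:
\begin{align}
\cE(n,\eta)&\le C\left(\sqrt{\frac{d\ln n}{n}}+\frac{d^2}{n}+d\eta\right),\label{eq:up}\\
\cE(n,\eta)&\ge c\min\left\{1,\ \sqrt{\frac dn}+\frac{d^2}{n}+d\eta\right\}.\label{eq:low}
\end{align}
In the realizable case:
\begin{align}
\cE_0(n,\eta)&\le C\left(\frac{d^2+d\ln n}{n}+d\eta\right),\label{eq:up0}\\
\cE_0(n,\eta)&\ge c\min\left\{1,\ \frac{d^2}{n}+d\eta\right\}.\label{eq:low0}
\end{align}
\end{theorem}

Thus, with an arbitrarily small positive discrepancy, learning a noiseless halfspace to a small constant error takes $\Theta(d^2)$ dependent examples, compared with $\Theta(d)$ independent ones. The largest discrepancy under which such an error can be reached is $\Theta(1/d)$, no matter how many examples are available.

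\subsection{Classes of Finite VC Dimension}

For independent data the number of parameters matters only as a means of bounding the VC dimension. This is no longer true for martingales.

\begin{theorem}[Failure of the VC Theorem]
\label{thm:vc-low}
For every $n\ge1$ there is a class of $N=2^{2^{n+1}}$ classifiers with VC dimension at most $2$ and $\cE_0(n,0)\ge1/4$. There is a countable class with VC dimension at most $2$ for which $\cE_0(n,0)\ge1/4$ for all $n$.
\end{theorem}

The class in Theorem \ref{thm:vc-low} is doubly exponential in size, and this cannot be avoided.

\begin{theorem}
\label{thm:vc-up}
Let $\cH$ be a class of $N\ge3$ classifiers with VC dimension at most $v$, where $v\ge1$, and let $r:=\lceil 2v\ln\ln N\rceil$. For each $n\ge2$ there is a randomized learner with values in $\cH$ that satisfies \eqref{eq:main} for every process and every $\mu$, with $d$ replaced by $r$ and with $K:=r\ln n+10v$.
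\end{theorem}

Hence, for fixed $v\ge2$ and a fixed accuracy below $1/4$, the worst-case sample complexity for martingale data lies between the orders $\ln\ln N$ and $(\ln\ln N)^2$.

Finite Littlestone dimension implies learnability by uniform convergence \cite{RST15}. Learnability implies finite VC dimension, because i.i.d.\ data are martingale data. Theorems \ref{thm:main} and \ref{thm:vc-low} show that neither implication can be reversed.

\begin{corollary}
For binary classification, learnability from martingale data lies strictly between online learnability and PAC learnability.
\end{corollary}

\section{Comparison with Earlier Guarantees}

We recall the three closest kinds of bounds and then explain how our results differ from each.

\subsection{Background}

The PAC-Bayes-kl inequality of \cite{SLC+12} states that for martingale data and a fixed prior $\pi$, with probability at least $1-\delta$, all distributions $\rho$ on $\cH$ satisfy
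\begin{equation}
\kl\big(\langle \hat L,\rho\rangle\,\big\|\,\langle b,\rho\rangle\big)\le\frac{\KL(\rho\|\pi)+\ln\frac{n+1}{\delta}}{n}.
\label{eq:pbkl}
\end{equation}
Here $\hat L$ is the empirical risk, $\langle\cdot,\rho\rangle$ is the average under $\rho$, and $\kl$ is the binary relative entropy. Later refinements are unified in \cite{CWR23}.

For independent examples whose distributions drift, empirical risk minimization over a class of VC dimension $v$ has expected excess risk $O(\sqrt{v/n}+\bar\eta)$ \cite{MM12}.

For dependent examples, the bounds of \cite{KM15} have a similar shape with a sequential complexity in place of $\sqrt{v/n}$. Their discrepancy compares $L_{n+1}$ with an average of the $L_t$, and can be smaller than the one in \eqref{eq:disc}.

\subsection{Comparison}

\subsubsection*{Comparison with Uniform Convergence}

Theorem \ref{thm:main} cannot be obtained by a better analysis of empirical risk minimization. Let $h\in\R$ predict $+1$ if and only if $\phi>h$, and keep an interval of thresholds, initially $(0,1)$. In each round, with probability $1/4$ the example is $(2,-1)$. Otherwise, the instance is the midpoint of the interval, the label is a fair coin, and the interval is replaced by the half that agrees with this label.

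These are martingale data, with $b(h)=3/8$ for $h\ge2$ and $b(h)=5/8$ for $h<2$. The thresholds in the final interval have empirical risk close to $1/4$, while all thresholds $h\ge2$ have empirical risk close to $3/8$. So every empirical risk minimizer has excess risk $1/4$ with probability tending to one. The same construction works on a grid of $N$ thresholds for order $\ln N$ rounds, which should be compared with Theorem \ref{thm:vc-up}.

There is no conflict with \cite{DT20}. That work asks for vanishing excess risk under all processes, whereas \eqref{eq:main} vanishes only when the conditional risks are stable.

\subsubsection*{Comparison with Independent Data}

By Theorem \ref{thm:half}, the bound $O(\sqrt{v/n}+\bar\eta)$ is unattainable under dependence, even for halfspaces and even by predictions from outside the class. The coefficient of the discrepancy grows from a constant to order $d$.

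\subsubsection*{Comparison with PAC-Bayesian Inequalities}

Inequality \eqref{eq:pbkl} evaluates a posterior once a prior is given, and our construction supplies the prior. For martingale data we may apply \eqref{eq:pbkl} to the second half of the sample, conditionally on the first, with $\pi$ uniform on the candidates. This gives a high-probability certificate for $b(\hat h)$ whose KL term is at most $2K$.

\section{Discussion}

We showed that conditional unbiasedness of the losses is enough for learning definable parametric classes at close to the classical rate, although the empirical risk need not converge uniformly. For halfspaces we determined the cost of dependence, and we showed that finite VC dimension does not suffice.

Several questions remain open. We do not have a combinatorial characterization of the learnable classes. There is a logarithmic gap in Theorem \ref{thm:half} and a quadratic gap between Theorems \ref{thm:vc-low} and \ref{thm:vc-up}. The lower bound $d^2/n$ is proved for every $\eta>0$, and we make no claim about it at $\eta=0$. Finally, the results are statistical: the learner examines up to $sn^{2d}$ candidates, and we have bounded $s$ explicitly only for halfspaces.

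\appendices

\section{Proofs of the Upper Bounds}

The learner draws independent uniform variables $U_t\in[0,1]$, independently of the data, and we let $Z_t:=(X_t,U_t)$. Then
\begin{equation}
\PP\left(\ell(h,X_t)>U_t\,\middle|\,Z_1^{t-1}\right)=L_t(h).
\label{eq:round}
\end{equation}
Time is divided into consecutive blocks $B_1,B_2,\dots$ of length $m$, and we define
\[
\cost(B):=\frac{2+4\sum_{t\in B}\E[\eta_t]}{m}.
\]
All statements below hold for every process. We may therefore apply them to later blocks conditionally on earlier ones, with the same $b$, and the conditional costs average to the costs above. The infimum of $b$ over the empty set is taken to be $1$. Suprema and infima of Borel functions over sections of Borel sets are universally measurable, which is sufficient for all expectations that we take.

\begin{lemma}
\label{lem:block}
Let $V:\cX\times[0,1]\to[0,1]$ and $\beta\in[0,1]$. Suppose that for all $g\in(0,1)$ and $t\in B_1$:
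\begin{equation}
\PP\left(V(Z_t)\le\beta+g\,\middle|\,Z_1^{t-1}\right)\ge g-2\eta_t.
\label{eq:hit}
\end{equation}
Then $\E[\min_{t\in B_1}V(Z_t)]\le\beta+\cost(B_1)$.
\end{lemma}

\begin{IEEEproof}
Fix $g$ and let $p_t$ be the left hand side of \eqref{eq:hit}. Since $(1-p)e^p\le1$, the products
\[
\prod_{i\le t}e^{p_i}\,\ind\{V(Z_i)>\beta+g\}
\]
form a supermartingale. Let $\zeta:=\frac1m\sum_{t\in B_1}\eta_t$. If $\zeta\le g/4$, then $\sum_{t\in B_1}p_t\ge mg/2$. Hence
\[
\PP\Big(\min_{t\in B_1}V(Z_t)>\beta+g\Big)\le e^{-mg/2}+\PP(4\zeta>g).
\]
Integration over $g$ gives the claim.
\end{IEEEproof}

The next lemma is the main step. It uses the facts (F1)--(F5) listed in Appendix \ref{app:back}.

\begin{lemma}[Dimension Reduction]
\label{lem:dim}
Let $\ell$ be definable and let $(Y_a)$ be a definable family of subsets of $\cH$, each of dimension at most $k$. There are finitely many definable maps $\psi_1,\dots,\psi_s$ with values in $\cH$, such that for every $a$, every $m$, every process, and every $\mu$:
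\begin{align*}
&\E\Big[\min b\big(\psi_i(a,Z_{t_1},\dots,Z_{t_{2k}})\big)\Big]\\
&\qquad\le\inf_{Y_a}b+\sum_{l=1}^{2k}\cost(B_l).
\end{align*}
The minimum is over $i\le s$ and $t_1\in B_1,\dots,t_{2k}\in B_{2k}$.
\end{lemma}

\begin{IEEEproof}
By (F3), write $Y_a=\bigcup_{j\le J}P_{a,j}$ with pieces that are empty or path-connected. By (F5), choose base points $o_{a,j}\in P_{a,j}$ definably, using a fixed element of $\cH$ for empty pieces. If $k=0$, the nonempty pieces are single points and the base points are the required maps. Let $k\ge1$ and assume the lemma for $k-1$.

\emph{Construction.} For a piece $P$, a pair $z=(x,u)$, and $\epsilon\in(0,1]$ let
\begin{align*}
A_z&:=\{h\in P:\ell(h,x)\le u\},\\
\partial_\epsilon(P,z)&:=\big\{h\in A_z:\dist(h,P\setminus A_z)\in\{0,\epsilon\}\big\},
\end{align*}
where the distance to the empty set is infinite. The part at distance $0$ lies in the frontier of $P\setminus A_z$, so by (F4) its dimension is less than $k$. Again by (F4), the part at distance $\epsilon$ has dimension less than $k$ for all but finitely many $\epsilon$. For the exceptional values we redefine $\partial_\epsilon(P,z)$ to be empty. We obtain a definable family, indexed by $(a,j,z,\epsilon)$, of sets of dimension at most $k-1$. Let $\psi'_1,\dots,\psi'_{s'}$ be the maps that the induction hypothesis provides for it.

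Given $a$ and $z_1,\dots,z_{2k-1}$, consider the $J(s'+1)$ definable maps $\gamma:(0,1]\to\cH$ of the form
\[
\gamma(\epsilon)=\psi'_i\big((a,j,z_1,\epsilon),z_2,\dots,z_{2k-1}\big)
\quad\text{or}\quad\gamma(\epsilon)=o_{a,j}.
\]
We call them curves, although they need not be continuous. By (F2) and dominated convergence, each curve has a limiting risk $\beta(\gamma):=\lim_{\epsilon\downarrow0}b(\gamma(\epsilon))$. For $z=(x,u)$ let $\chi_z(\epsilon):=\ind\{\ell(\gamma(\epsilon),x)>u\}$. By (F2) this function is constant near $0$, so that
\[
e(\gamma,z):=\tfrac12\sup\{\epsilon\in(0,1]:\chi_z\text{ is constant on }(0,\epsilon)\}
\]
is positive. The maps of the lemma are $\gamma(e(\gamma,z_{2k}))$, one for each curve. They are definable by (F1), and $s=J(s'+1)$.

\emph{The first block.} We may assume that $Y_a$ is nonempty. Fix $h^*\in Y_a$, and let $P$ be a piece that contains it, with base point $o$. Define
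\[
V(z):=\min\Big\{b(o),\ \limsup_{q\to\infty}\ \inf_{\partial_{1/q}(P,z)}b\Big\},
\]
where $q$ runs over the integers. We verify \eqref{eq:hit} with $\beta=b(h^*)$. If $b(o)\le\beta+g$ there is nothing to prove. Otherwise, take a continuous path $w:[0,1]\to P$ from $h^*$ to $o$ and let
\[
\sigma:=\inf\{\tau:b(w(\tau))>\beta+g\}.
\]
Choose $\tau_i\to\sigma$ with $b(w(\tau_i))>\beta+g$. Let $G$ be the set of $z$ such that $h^*\in A_z$ and $w(\tau_i)\notin A_z$ for infinitely many $i$. By the reverse Fatou lemma and \eqref{eq:round},
\begin{align*}
\PP(Z_t\in G\,|\,Z_1^{t-1})&\ge\limsup_i\big(L_t(w(\tau_i))-L_t(h^*)\big)\\
&\ge g-2\eta_t.
\end{align*}
It remains to show that $V\le\beta+g$ on $G$. For $z\in G$ the function $f(\tau):=\dist(w(\tau),P\setminus A_z)$ is continuous and $f(\sigma)=0$. If $f(0)=0$, then $h^*\in\partial_\epsilon(P,z)$ for all small $\epsilon$. If $f(0)>0$, then for every small $\epsilon$ there is $\tau<\sigma$ with $f(\tau)=\epsilon$. The point $w(\tau)$ lies in $\partial_\epsilon(P,z)$, and $b(w(\tau))\le\beta+g$ by the definition of $\sigma$. This proves \eqref{eq:hit}, and Lemma \ref{lem:block} gives
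\begin{equation}
\E\Big[\min_{t\in B_1}V(Z_t)\Big]\le b(h^*)+\cost(B_1).
\label{eq:first}
\end{equation}

\emph{The middle blocks.} Condition on the first block and fix $t\in B_1$. Consider the curves obtained from the piece $P$, from $z_1=Z_t$, and from all choices of one example in each of $B_2,\dots,B_{2k-1}$. For each fixed $\epsilon$, the induction hypothesis bounds the conditional expectation of $\min_\gamma b(\gamma(\epsilon))$ by $\inf_{\partial_\epsilon(P,Z_t)}b$ plus the conditional costs of these blocks. There are finitely many curves, so we can take $\epsilon=1/q\to0$ by dominated convergence. We then minimize over $t$, include the constant curve $o$, and apply \eqref{eq:first}. With the minimum now over all curves generated by the first $2k-1$ blocks, we obtain
\begin{equation}
\E\Big[\min_\gamma\beta(\gamma)\Big]\le b(h^*)+\sum_{l=1}^{2k-1}\cost(B_l).
\label{eq:middle}
\end{equation}

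\emph{The last block.} Condition on the first $2k-1$ blocks and let $\gamma$ be a curve with the smallest limiting risk $\beta$. We verify \eqref{eq:hit} in the block $B_{2k}$ for $V(z):=b(\gamma(e(\gamma,z)))$. Call $\epsilon$ bad if $b(\gamma(\epsilon))>\beta+g$. If no value is bad there is nothing to prove. Otherwise, the infimum $\sigma$ of the bad values is positive and there is a bad $\epsilon_1<2\sigma$. If $\chi_z(\epsilon_1)\ne\chi_z(0+)$, then $e(\gamma,z)\le\epsilon_1/2<\sigma$ and thus $V(z)\le\beta+g$. By \eqref{eq:round} and dominated convergence, $Z_t$ has this property with conditional probability at least
\[
L_t(\gamma(\epsilon_1))-\lim_{\epsilon\downarrow0}L_t(\gamma(\epsilon))\ge g-2\eta_t.
\]
Lemma \ref{lem:block} therefore adds $\cost(B_{2k})$ to \eqref{eq:middle}. Taking the infimum over $h^*\in Y_a$ completes the induction.
\end{IEEEproof}

Selection from the list is a standard change of measure argument with a uniform prior.

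\begin{lemma}
\label{lem:select}
Let $1\le r\le n/2$, $m=\lfloor n/(2r)\rfloor$, and $K>0$. Let $\cL$ be a finite list of hypotheses computed from $B_1,\dots,B_r$ and independent randomization, such that $\E[\ln|\cL|]\le K$ and
\begin{equation}
\E\Big[\min_{\cL}b\Big]\le b^*+\sum_{l=1}^r\cost(B_l).
\label{eq:list}
\end{equation}
Let $\hat h$ minimize $\sum_{n/2<t\le n}\ell(h,X_t)$ over $\cL$. Then
\[
\E[b(\hat h)]-b^*\le6\sqrt{\frac{b^*K}{n}}+\frac{16(K+r^2)}{n}+38\,r\bar\eta.
\]
\end{lemma}

\begin{IEEEproof}
Since $m\ge n/(4r)$, the sum of the costs is at most $\alpha:=8r^2/n+16r\bar\eta$. All sums below are over $n/2<t\le n$. Let $\lambda\in(0,\frac12]$ and
\[
\Phi(h):=\sum_t\big(\lambda(1-\lambda)L_t(h)-\lambda\ell(h,X_t)\big).
\]
For $y\in[0,1]$ we have $e^{-\lambda y}\le1-\lambda(1-\lambda)y$. Hence, given the first half of the sample and the randomization, $e^{\Phi(h)}$ has expectation at most $1$ for each $h\in\cL$. By Jensen's inequality,
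\[
\E[\Phi(\hat h)]\le\E\Big[\ln\sum_{h\in\cL}e^{\Phi(h)}\Big]\le K.
\]
Let $h^\circ$ minimize $b$ over $\cL$. It is determined before the second half begins, so
\[
\E\sum_t\ell(\hat h,X_t)\le\E\sum_t\ell(h^\circ,X_t)=\E\sum_tL_t(h^\circ).
\]
There are at least $n/2$ summands, and the average of $\E[\eta_t]$ over them is at most $2\bar\eta$. Therefore
\[
(1-\lambda)\big(\E[b(\hat h)]-2\bar\eta\big)\le b^*+\alpha+2\bar\eta+\frac{2K}{\lambda n}.
\]
Using $1/(1-\lambda)\le1+2\lambda\le2$ we get
\[
\E[b(\hat h)]-b^*\le2\lambda b^*+\frac{4K}{\lambda n}+2\alpha+6\bar\eta.
\]
The choice $\lambda=\min\{\frac12,\sqrt{2K/(nb^*)}\}$ gives the result.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The bound is trivial for $n<4d$. Otherwise, apply Lemma \ref{lem:dim} to the single set $\cH$ with $k=d$ and $m=\lfloor n/(4d)\rfloor$. The resulting list has at most $sm^{2d}$ entries and satisfies \eqref{eq:list} with $r=2d$. Lemma \ref{lem:select} yields \eqref{eq:main}.

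For halfspaces, suppose that $P$ is an affine subspace of $\R^d$. Then $A_z$ is empty, all of $P$, or a relatively open or closed half of $P$. So $\partial_\epsilon(P,z)$ consists of at most two parallel hyperplanes of $P$, which we take as its pieces. Thus $J\le2$ throughout the induction, and the recursion $s=J(s'+1)$ gives $s\le2^{d+2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:vc-up}]
We may assume $n\ge2r$, and we let $m=\lfloor n/(2r)\rfloor$. For every nonempty $Y\subseteq\cH$ and every $l\le r$, draw an independent spanning tree $T_l(Y)$ as in Lemma \ref{lem:tree} of Appendix \ref{app:back}, and fix a root $o(Y)\in Y$. Let $\partial_l(Y,x)$ be the set of $h\in Y$ that have loss $0$ on $x$ and have a neighbor in $T_l(Y)$ with loss $1$ on $x$. We put $\partial_l(\emptyset,x)=\emptyset$. For each choice of $t_1\in B_1,\dots,t_r\in B_r$ define
\[
Y_0:=\cH,\qquad Y_l:=\partial_l(Y_{l-1},X_{t_l}).
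\]
The list $\cL$ consists of the roots of all nonempty sets $Y_l$ with $l<r$ and of all elements of the sets $Y_r$.

We first bound its size. For a fixed choice of indices, Lemma \ref{lem:tree} and Jensen's inequality give $\E|Y_l|\le60\,(\E|Y_{l-1}|)^{1-1/(2v)}$. Since $(1-\frac1{2v})^r\le1/\ln N$, it follows that $\E|Y_r|\le e\cdot60^{2v}$. Hence $\E|\cL|\le(m+1)^r e\cdot60^{2v}$, and $\E[\ln|\cL|]\le r\ln n+10v$.

To prove \eqref{eq:list}, fix the trees and the blocks before $B_l$, and consider a nonempty set $Y=Y_{l-1}$. Let $h^*$ minimize $b$ on $Y$, let $\beta:=b(h^*)$, and let
\[
V(x):=\min\Big\{b(o(Y)),\ \min_{\partial_l(Y,x)}b\Big\}.
\]
If $b(o(Y))\le\beta+g$, then \eqref{eq:hit} is trivial. Otherwise, let $h'$ be the first vertex with $b(h')>\beta+g$ on the tree path from $h^*$ to the root. With conditional probability at least $L_t(h')-L_t(h^*)\ge g-2\eta_t$, the example $X_t$ gives loss $0$ to $h^*$ and loss $1$ to $h'$. In that case some vertex of the path before $h'$ belongs to $\partial_l(Y,X_t)$, so $V(X_t)\le\beta+g$. Thus Lemma \ref{lem:block} applies.

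By backward induction on $l$, the part of the list generated from $Y_{l-1}$ has conditional expected minimum risk at most $\min_{Y_{l-1}}b$ plus the conditional costs of $B_l,\dots,B_r$. The case $l=1$ is \eqref{eq:list}, and Lemma \ref{lem:select} completes the proof.
\end{IEEEproof}

\section{Proofs of the Lower Bounds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:half}]
Inequalities \eqref{eq:up} and \eqref{eq:up0} follow from Theorem \ref{thm:main}. The bound $\cE(n,\eta)\ge c\min\{1,\sqrt{d/n}\}$ holds already for i.i.d.\ data \cite[Chapter 5]{AB99}. Since $\cE\ge\cE_0$, it remains to prove \eqref{eq:low0}. We use the convention $\sign0=-1$ and let $D:=d-1\ge2$.

\emph{The process.} The construction has parameters $p\in(0,1]$, an integer $k\ge1$, a small $\kappa\in(0,1)$, and a target $\theta\in\R^D$. Define scales by
\[
R_1:=\frac1\kappa,\qquad S_i:=(3R_i)^{n+1},\qquad R_{i+1}:=\frac{S_i}{\kappa^2}.
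\]
Each round $t\le n+1$ is active with probability $p$, independently. An inactive round produces the example $(0,-1)$, on which all halfspaces are correct. In an active round we independently draw a level $I_t$ uniform on $\{1,\dots,k\}$, a vector $g_t$ uniform on the unit sphere of $\R^D$, and a number $\xi_t$ uniform on $[-1,1]$.

Active rounds are arranged in a row of piles. Round $t$ is placed on the leftmost pile whose top has level at most $I_t$. If there is none, it starts a new pile on the right. Round $t$ receives the vector
\begin{equation}
a_t:=R_{I_t}(2a'+g_t),
\label{eq:pile}
\end{equation}
where $a'$ is the vector of the round directly below it, or $0$ in a new pile. Its example is
\[
\phi_t:=\big(a_t,\ \xi_t-\langle\theta,a_t\rangle\big),\qquad y_t:=\sign\xi_t.
\]
The halfspace $(\theta,1)$ makes no errors, so $b^*=0$. Levels do not decrease going up a pile, and \eqref{eq:pile} gives $\|a_t\|\le S_{I_t}$ by induction on the height.

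\emph{The discrepancy.} Consider a hypothesis $h=(w,w_0)\in\R^D\times\R$ in an active round. If $w_0=0$, it errs with probability $1/2$. If $w_0\ne0$, let $u:=w/w_0-\theta$, so that $\langle h,\phi_t\rangle=w_0(\langle u,a_t\rangle+\xi_t)$. Averaged over $\xi_t$, the error probability is $\frac12\min\{1,|\langle u,a_t\rangle|\}$ for $w_0>0$, and one minus this value for $w_0<0$.

Let $F_{t,i}(u)$ be the expectation of $\min\{1,|\langle u,a_t\rangle|\}$ given all variables of the earlier rounds and given that round $t$ is active with level $i$. Let $\omega(\kappa)$ be the largest probability that the first coordinate of $g_t$ falls in an interval of length $2\kappa$. As $D\ge2$, we have $\omega(\kappa)\to0$ for $\kappa\to0$. The bound on $\|a_t\|$ and the fresh term $R_ig_t$ in \eqref{eq:pile} give, respectively,
\begin{align*}
F_{t,i}(u)&\le\kappa&&\text{if }\|u\|\le\kappa/S_i=1/(\kappa R_{i+1}),\\
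F_{t,i}(u)&\ge1-\omega(\kappa)&&\text{if }\|u\|\ge1/(\kappa R_i).
\end{align*}
These conditions on $u$ do not depend on $t$ or on the past, and for each $u$ at most one level $i$ satisfies neither. Averaging over the level, and over the earlier variables given $X_1^{t-1}$, we obtain for small $\kappa$ and all $\theta$, $h$, and $t$:
\begin{equation}
|L_t(h)-L_1(h)|\le\frac p2\Big(\frac1k+\kappa+\omega(\kappa)\Big)\le\frac pk.
\label{eq:small}
\end{equation}

\emph{The next label.} Draw $\theta$ from the standard Gaussian distribution, independently of everything else. Condition on the activity of all rounds, their levels, and the vectors $g_t$. This determines the vectors $a_t$. Let $G$ be the event that round $n+1$ is active and that the first $n$ rounds form fewer than $D$ piles.

On $G$ choose a unit vector $\nu$, as a function of the first $n$ rounds, orthogonal to the vectors at the tops of these piles. By \eqref{eq:pile} we have $a'=(a_t/R_{I_t}-g_t)/2$. Going down each pile, it follows that $|\langle\nu,a_t\rangle|\le1$ for all active $t\le n$. On the other hand, $\langle\nu,a_{n+1}\rangle=R_{I_{n+1}}\langle\nu,g_{n+1}\rangle$. Thus $\Delta:=\nu/\langle\nu,a_{n+1}\rangle$ satisfies $\langle\Delta,a_{n+1}\rangle=1$ and
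\begin{equation}
|\langle\Delta,a_t\rangle|\le\|\Delta\|\le\frac{\kappa}{|\langle\nu,g_{n+1}\rangle|}\quad\text{for active }t\le n.
\label{eq:shift}
\end{equation}

Consider the shift $\theta\mapsto\theta+\Delta$, $\xi_t\mapsto\xi_t+\langle\Delta,a_t\rangle$. It leaves every instance $\phi_t$ unchanged, and it maps the law of $\xi_{n+1}$ given $y_{n+1}=-1$ onto its law given $y_{n+1}=+1$. It changes the joint law of $\theta$ and the earlier $\xi_t$ by at most $(n+1)\|\Delta\|/2$ in total variation. It changes one of the earlier labels with probability at most $n\|\Delta\|/2$. Hence the laws of $(X_1^n,\phi_{n+1})$ under the two equally likely values of $y_{n+1}$ are within $(n+1)\|\Delta\|$ in total variation. Every prediction therefore errs with conditional probability at least $\frac12(1-(n+1)\|\Delta\|)$.

Neither $\PP(G)$ nor the law of $\langle\nu,g_{n+1}\rangle$ given $G$ depends on $\kappa$. By \eqref{eq:shift}, for small $\kappa$ every learner has error probability at least $\PP(G)/3$ on average over $\theta$, and hence for some $\theta$.

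\emph{The number of piles.} When a round is placed on pile $j\ge2$, the top of pile $j-1$ is an earlier round of strictly larger level. So if there are $D$ piles, then the levels contain a strictly decreasing subsequence of length $D$. We use this in two ways.

First, take $k=D-1$ and $p=\min\{1,k\eta\}$. No such subsequence exists, so $\PP(G)=p$. By \eqref{eq:small} the process is admissible, and
\[
\cE_0(n,\eta)\ge\tfrac13\min\{1,(d-2)\eta\}.
\]
Second, take $k=\lceil1/\eta\rceil$ and $p=\min\{1,D^2/(16n)\}$. The process is again admissible. The expected number of strictly decreasing subsequences of length $D$ in the first $n$ rounds is at most
\[
\binom nD\frac{p^D}{D!}\le\left(\frac{e^2np}{D^2}\right)^D\le\frac14.
\]
Hence $\PP(G)\ge3p/4$ and
\[
\cE_0(n,\eta)\ge\tfrac14\min\left\{1,\frac{(d-1)^2}{16n}\right\}.
\]
The two bounds together give \eqref{eq:low0}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:vc-low}]
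We build a tree of subsets of a set $\cH$ of size $2^{2^{n+1}}$. The root is $\cH$. A node at depth $t\le n$ has $q^2$ elements, where $q=2^{2^{n-t}}$. We identify it with the affine plane over the field with $q$ elements, and its children are the $q(q+1)$ lines of this plane. The instances are the nodes of the tree and the empty set. The classifier $h\in\cH$ assigns the label $\ind\{h\in A\}$ to an instance $A$.

Two distinct lines share at most one point. Hence any two instances are nested or share at most one point. If three instances $A_1,A_2,A_3$ were shattered, then $A_1\cap A_2$ would contain a point inside $A_3$ and a point outside it. Then $A_1$ and $A_2$ would be nested, which contradicts shattering. So the VC dimension is at most $2$.

Fix $\theta\in\cH$ and let $W_0:=\cH$. In round $t\le n+1$ choose one of the $q+1$ directions of the plane $W_{t-1}$ uniformly, and let $W_t$ be the line through $\theta$ in this direction. With probability $1/2$ the example is $(W_t,1)$. Otherwise, choose one of the $q$ lines in this direction uniformly, replace it by the empty set if it equals $W_t$, and present it with label $0$.

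We compute the risks given the earlier examples and $W_0,\dots,W_{t-1}$. The classifier $\theta$ never errs. A classifier $h\notin W_{t-1}$ predicts $0$ and errs with probability $1/2$. A classifier $h\in W_{t-1}\setminus\{\theta\}$ lies outside $W_t$ with probability $q/(q+1)$, so it errs with probability
\[
\frac12\cdot\frac q{q+1}+\frac12\cdot\frac q{q+1}\cdot\frac1q=\frac12.
\]
Thus $L_t(h)=\frac12\ind\{h\ne\theta\}$ for all $t$. These are martingale data with $b^*=0$.

Now let $\theta$ be uniform on $\cH$, and reveal $W_1,\dots,W_n$ to the learner together with $X_1^n$. All $\theta\in W_n$ give this information the same probability, so $\theta$ is conditionally uniform on $W_n$. With $q$ the order of the plane $W_n$, each of its lines $A$ satisfies, conditionally,
\begin{align*}
\PP\big(X_{n+1}=(A,1)\big)&=\frac{1}{2q(q+1)},\\
\PP\big(X_{n+1}=(A,0)\big)&=\frac{1-1/q}{2q(q+1)}.
\end{align*}
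Summing the smaller probability over the lines shows that every prediction errs with probability at least $\frac12(1-1/q)\ge\frac14$. This holds on average over $\theta$, and hence for some $\theta$.

For the second statement, take the disjoint union of the sets $\cH$ over all $n$, with the union of their instances and the same labeling rule. Any two instances are still nested or share at most one point. Classifiers from the other parts predict $0$ throughout the process above, so their conditional risk is $1/2$, and the same lower bound holds for every $n$.
\end{IEEEproof}

\section{Background}
\label{app:back}

We use the following standard properties of an o-minimal expansion of the real field \cite[Chapters 3, 4, and 6]{vdD98}. A family $(Y_a)$ is called definable if $\{(a,h):h\in Y_a\}$ is a definable set.

\begin{itemize}
\item[(F1)] Definable sets are Borel. Sets and functions obtained from definable ones by first-order formulas, such as distances and suprema, are definable.
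\item[(F2)] A bounded definable function on $(0,1]$ has a limit at $0$.
\item[(F3)] For a definable family $(Y_a)$ there are finitely many definable families $(P_{a,j})$, $j\le J$, with $Y_a=\bigcup_jP_{a,j}$ and with each $P_{a,j}$ empty or path-connected.
\item[(F4)] The dimension of $Y_a$ is a definable function of $a$, and sets of dimension $0$ are finite. The frontier $\overline Y\setminus Y$ of a nonempty definable set has smaller dimension than $Y$. A definable real function on a set of dimension at most $k$ has only finitely many level sets of dimension $k$.
\item[(F5)] An element of each nonempty $Y_a$ can be chosen by a definable function of $a$.
\end{itemize}

The last lemma is a randomized form of the spanning tree theorem of \cite{CW89}; see also \cite{HP09}. We include its short proof.

\begin{lemma}
\label{lem:tree}
Let $Y$ be a nonempty finite set of classifiers with VC dimension at most $v$, where $v\ge1$. There is a random spanning tree on $Y$ such that, for every example $x$, the expected number of edges whose ends have different losses on $x$ is at most $60\,|Y|^{1-1/(2v)}$.
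\end{lemma}

\begin{IEEEproof}
The examples induce finitely many loss patterns on $Y$. By the minimax theorem it suffices to find, for each distribution on these patterns, a spanning tree of total length at most $60\,|Y|^{1-1/(2v)}$, where the length of an edge is the probability that its ends disagree.

By Haussler's theorem \cite{Hau95}, a set of classifiers from $Y$ with pairwise distances at least $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ elements. So among any $j\ge2$ of them there are two at distance at most $4e^2j^{-1/v}\le30j^{-1/(2v)}$. Join such a pair, remove one of its members, and repeat. This produces a spanning tree of length at most
\[
30\sum_{j=2}^{|Y|}j^{-1/(2v)}\le60\,|Y|^{1-1/(2v)}.
\]
\end{IEEEproof}

\end{document}
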